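# THE OPTIMAL RATE OF DESCENT METHODS WITH RESTRICTED SPECTRUM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The global convergence of a conjugate gradient method can be secured by combining sufficient descent with a bound $\Lambda$ on the eigenvalues of $M_k^{\mathrm T}M_k$, where $M_k$ is the iteration matrix. We determine the cost of this restriction for smooth convex functions in unrestricted dimension. We consider all methods whose directions lie in the span of the gradients at the iterates and whose steps satisfy the Armijo condition without being too short. Wolfe steps are included. For every fixed $\Lambda>1$, the best worst-case number of iterations needed to divide the error by four is $\kappa^{2/3+o(1)}$, where $\kappa$ is the condition number. For convex functions with a bounded level set, the best rate is $k^{-3/2+o(1)}$. These orders are attained by a new method, which uses the Lipschitz constant and a Wolfe search with a maximal step. Finally, the least exponent $a$ for which $\Lambda=\kappa^a$ permits the accelerated order $\kappa^{1/2+o(1)}$ is $a=1/2$.

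*Key words and phrases.* conjugate gradient method, restricted spectrum, angle condition, acceleration, lower complexity bound.

## 1. Introduction and New Method

Many algorithms for the unconstrained problem
$$\min_{x\in R^n} f(x) \tag{1}$$
have the form
$$x_{k+1}=x_k+\alpha_kd_k,\qquad k\ge0, \tag{2}$$
where $d_k$ is obtained by applying an iteration matrix to the negative gradient. Examples are the methods of Perry ([18], 1978), of Dai and Liao ([5], 2001), and CG_DESCENT ([10], Hager et al., 2005). We assume that $\nabla f$ is $L$-Lipschitz, and write $f_k=f(x_k)$, $g_k=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$, $y_k=g_{k+1}-g_k$ and $\Delta_k=f_k-\inf f$.

In [14], Liu and Xu showed that $g_k\to0$ under Wolfe steps if the directions have sufficient descent and the singular values of the iteration matrices are bounded. They designed the RSPDCGs algorithm to enforce such a bound. We ask how fast any method built on this principle can be. Fix $0<c_1<c_2<1$.

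**Definition 1.1.** A *method with spectral bound $\Lambda$* is a rule generating (2) with the following properties for all $k$.

**(a)** $d_k\in\operatorname{span}\{g_0,\dots,g_k\}$.

**(b)** A positive multiple of $d_k$ equals $-M_kg_k$, where
$$g_k^{\mathrm T}M_kg_k\ge\|g_k\|^2,\qquad \lambda_{\max}(M_k^{\mathrm T}M_k)\le\Lambda. \tag{3}$$

**(c)** The step $\alpha_k>0$ satisfies the Armijo condition
$$f_{k+1}\le f_k+c_1\alpha_kg_k^{\mathrm T}d_k, \tag{4}$$
and either $\|s_k\|\ge\|g_k\|/L$ or the curvature condition
$$g_{k+1}^{\mathrm T}d_k\ge c_2g_k^{\mathrm T}d_k. \tag{5}$$

The rule may have unlimited memory, know the constants of the problem, and evaluate $f$ anywhere. By [14, Remark 2.2 and the proof of Theorem 3.5], RSPDCGs is such a method, with $\Lambda$ depending only on $L$ and its parameters.

Condition (b) is equivalent to the classical angle condition ([20], Zoutendijk, 1970). The usual analysis under this condition gives only the orders of steepest descent, namely $O(1/k)$ and $O(\kappa\log(1/\epsilon))$. For the worst directions in a cone around $-g_k$, see [7] (de Klerk et al., 2017). For particular conjugate gradient methods, see [4] (Chan–Renous-Legoubin et al., 2022) and [6] (Das Gupta et al., 2023). Without (b) and (c), the optimal orders are $1/k^2$ and $\sqrt\kappa\log(1/\epsilon)$ ([16], Nemirovski et al., 1983; [17], Nesterov, 2004), and a hybrid conjugate gradient method attains them ([12], Karimi et al., 2024). For steepest descent with predetermined steps, not subject to (4), the sharp rate is about $k^{-1.27}$ ([3], Altschuler et al., 2025; [11], Jeong et al., 2026). Adaptive steps can improve on it [2].

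Let $N(\kappa,\Lambda)$ be the least $N$ for which some method with spectral bound $\Lambda$ guarantees $\Delta_N<\Delta_0/4$ on all uniformly convex functions with condition number at most $\kappa$, in every dimension and from every nonoptimal starting point. Our main result is that, for fixed $\Lambda>1$ and $\varepsilon>0$ and all large $\kappa$,
$$\kappa^{2/3-\varepsilon}\le N(\kappa,\Lambda)\le C_\Lambda\,\kappa^{2/3}. \tag{6}$$
We also find how large the spectrum must be for full acceleration:
$$N(\kappa,\Lambda)\ge c\sqrt\kappa\,\Big(\frac{\sqrt\kappa}{\Lambda}\Big)^{1/4}\ \text{ if }1\le\Lambda\le c\sqrt\kappa,\qquad N(\kappa,\sqrt\kappa)\le C\sqrt\kappa\log^2\kappa. \tag{7}$$
The positive constants in (6) and (7) may depend on $c_1$ and $c_2$.

The upper bound in (6) is attained by the following method. Divide $f$ by $L$, so that $L=1$. Choose $\theta\in(0,\pi/2)$, and put
$$\omega=\frac1{20}\min\Big\{c_1,\frac{\tan^2\theta}4,\frac{(1-c_2)^2}8\Big\},\qquad t_k=\sqrt{1+\omega k},\qquad T_k=2t_k^2 .$$
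The method carries a vector $p_k$ and a scalar $S_k$, with $p_0=g_0$ and $S_0=0$. Its direction is
$$d_k=-g_k-(\tau_k-1)p_k,\qquad \tau_k=\begin{cases}t_k,&\text{if }p_k\ne0\text{ and }\angle(g_k,p_k)\le\theta,\\ 1,&\text{otherwise.}\end{cases} \tag{8}$$
The step is any $\alpha_k\in(0,1]$ that satisfies (4), and also (5) if $\alpha_k<1$. Then, with $\widetilde S_k=S_k+f_{k+1}-f_k-p_k^{\mathrm T}s_k$, we set
$$p_{k+1}=(1-\lambda_k)p_k+\lambda_kg_{k+1},\qquad S_{k+1}=(1-\lambda_k)\widetilde S_k. \tag{9}$$
Here $\lambda_k\in[0,1]$ minimizes $W_{k+1}$, where
$$W_k=S_k/T_k+\tfrac12\|p_k\|^2 .$$
We call this the *restricted spectrum aggregate gradient algorithm*, denoted by RSAG. The update (9) is the aggregation of conjugate subgradient and bundle methods ([19], Wolfe, 1975; [13], Kiwiel, 1983). Optimal averaging of lower models was used for acceleration in [8] (Drusvyatskiy et al., 2018).

Section 2 establishes the descent properties. Section 3 proves the upper bounds in (6) and (7), and Section 4 proves the lower bounds. Section 5 contains concluding remarks.

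## 2. Descent Property and Spectral Analysis

We may assume that $g_k\ne0$, since a method stops otherwise. Let $\theta_k$ be the angle between $d_k$ and $-g_k$. We call $\{x_k\}$ a *$\gamma$-descent sequence*, $0<\gamma\le1$, if $s_k\in\operatorname{span}\{g_0,\dots,g_k\}$ and
$$f_k-f_{k+1}\ge\gamma\|g_k\|\|s_k\|,\qquad \|s_k\|\ge\gamma\|g_k\|/L \tag{10}$$
for all $k$. The first inequality is the primary descent condition of [1] (Absil et al., 2005).

**Proposition 2.1.** *Condition (b) holds if and only if $\cos\theta_k\ge\Lambda^{-1/2}$. A method with spectral bound $\Lambda$ generates a $\gamma$-descent sequence with $\gamma=c_1(1-c_2)\Lambda^{-1/2}$. The RSAG algorithm has spectral bound $1/\cos^2\theta$.*

*Proof.* From (3), $\cos\theta_k\ge\|g_k\|/\|M_kg_k\|\ge\Lambda^{-1/2}$. For the converse, take an orthogonal matrix mapping $g_k$ to a positive multiple of $-d_k$, and divide it by $\cos\theta_k$.

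Next, (4) gives $f_k-f_{k+1}\ge c_1\cos\theta_k\|g_k\|\|s_k\|$, and (5) gives
$$L\|s_k\|\ge\|y_k\|\ge(1-c_2)\|g_k\|\cos\theta_k. \tag{11}$$
This proves (10).

In (8), $-d_k$ is a nonnegative combination of $g_k$ and $p_k$, so $\theta_k\le\theta$. If $\alpha_k=1$, then $\|s_k\|\ge\|g_k\|$, because $(\tau_k-1)g_k^{\mathrm T}p_k\ge0$. □

**Remark 2.2.** By (10), $\sum\|g_k\|^2<\infty$ whenever $f$ is bounded below. Thus RSAG, like RSPDCGs, satisfies $g_k\to0$ for nonconvex functions.

The next proposition shows that $W_k$ never increases, and that it falls substantially after a unit step taken when $g_k$ and $p_k$ disagree.

**Proposition 2.3.** *Let $f$ be convex and $L=1$. Let $t_k\ge1$ be any nondecreasing sequence, $T_k=2t_k^2$, and let $\tau_k\in\{1,t_k\}$ and $\alpha_k\in(0,1]$ be arbitrary. Put $\pi_k=g_k^{\mathrm T}p_k$ and $\vartheta_k=\angle(g_k,p_k)$. Then $S_k,\widetilde S_k\ge0$, and*
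$$f(x)\ge f_k-S_k+p_k^{\mathrm T}(x-x_k)\quad\text{for all }x, \tag{12}$$
$$\|g_k\|^2\ge\pi_k\ge\|p_k\|^2+S_k/T_k\ge W_k,\qquad \|g_k\|\cos\vartheta_k\ge\sqrt{W_k}>0, \tag{13}$$
$$T_k(W_k-W_{k+1})\ge\frac{\alpha_k}4\|g_k-p_k\|^2+\frac18\|y_k\|^2. \tag{14}$$

*Proof.* The affine function in (12) for index $k+1$ is a convex combination of the one for index $k$ and the tangent plane at $x_{k+1}$. So (12) holds by induction. Taking $x=x_k$ and $x=x_{k+1}$ gives $S_k,\widetilde S_k\ge0$.

If $\lambda_k<1$, its optimality gives $(g_{k+1}-p_k)^{\mathrm T}p_{k+1}\ge\widetilde S_k/T_{k+1}$. Multiplying by $1-\lambda_k$, we obtain $\pi_{k+1}\ge\|p_{k+1}\|^2+S_{k+1}/T_{k+1}$. This is an equality if $\lambda_k=1$, and also at index $0$. It implies $\|p_k\|\le\|g_k\|$, so $\pi_k\le\|g_k\|^2$. If $p_k=0$, then $S_k=0$ and (12) makes $x_k$ a minimizer, which we have excluded. Hence $\|g_k\|\cos\vartheta_k=\pi_k/\|p_k\|\ge\sqrt{\pi_k}$, and (13) follows.

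For (14), drop the index $k$, and put $e=g_k-p$ and $e'=g_{k+1}-p$. Then $s=-\alpha(e+\tau p)$ and $y=e'-e$. The inequality $f_{k+1}-f_k\le g_{k+1}^{\mathrm T}s-\frac12\|y\|^2$ ([17, Theorem 2.1.5]) gives
$$\widetilde S\le S-\alpha e^{\mathrm T}e'-\alpha\tau p^{\mathrm T}e'-\tfrac12\|y\|^2 .$$
Compare $\lambda_k$ with the value $\alpha\tau/T\in[0,1]$. Since $\alpha^2\tau^2/(2T)\le\alpha/4$,
$$\begin{aligned}TW_{k+1}&\le\widetilde S+\frac T2\Big\|p+\frac{\alpha\tau}Te'\Big\|^2\le TW_k-\alpha e^{\mathrm T}e'-\frac12\|y\|^2+\frac\alpha4\|e'\|^2\\&=TW_k-\frac\alpha2\|e\|^2-\frac\alpha4\|e'\|^2-\frac{1-\alpha}2\|y\|^2 .\end{aligned}$$
Now (14) follows from $\|e\|^2+\|e'\|^2\ge\frac12\|y\|^2$. □

**Remark 2.4.** For convex $f$, bisection finds an admissible step in $O(1+\log t_k)$ trials. If $\alpha=1$ violates (4), keep an interval $[a,b]$ such that $a$ satisfies (4) but not (5), while $b$ violates (4). Comparing the slope at $a$ with the mean slope on $[a,b]$ gives $(b-a)\|d_k\|^2\ge(c_2-c_1)|g_k^{\mathrm T}d_k|$. Hence $b-a\ge(c_2-c_1)/t_k^2$.

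## 3. Rate of Convergence

We use the following assumptions.

**H1:** $f$ is convex on $R^n$ and $\nabla f$ is $L$-Lipschitz.

**H2:** The level set $\{x:f(x)\le f_0\}$ lies within distance $\rho$ of a minimizer $x^*$.

**H3:** $f-\frac\mu2\|\cdot\|^2$ is convex for some $\mu>0$. We put $\kappa=L/\mu$.

Under H3, assumption H2 holds with $\rho^2=2\Delta_0/\mu$.

### 3.1. The rate with a bounded spectrum

**Theorem 3.1.** *Assume H1 and H2. For every $\theta\in(0,\pi/2)$, the RSAG algorithm satisfies*
$$\Delta_k\le\frac{3L\rho^2}{2(1+\omega k)^{3/2}},\qquad k\ge0 .$$
*If H3 also holds and the algorithm is restarted every $\lceil(6\kappa)^{2/3}/\omega\rceil$ iterations, then each cycle at least halves the error.*

*Proof.* Let $L=1$. Every iteration belongs to one of three cases.

1. Condition (5) holds. Since $\theta_k\le\vartheta_k$, (11) and (13) give $\|y_k\|^2\ge(1-c_2)^2W_k$.
2. $\alpha_k=1$ and $\vartheta_k>\theta$. Then $\|g_k-p_k\|\ge\|g_k\|\sin\vartheta_k\ge\tan\theta\sqrt{W_k}$.
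3. $\alpha_k=1$ and $\tau_k=t_k$. Then (4) and (13) give $f_k-f_{k+1}\ge c_1t_kW_k$.

Put $A_k=t_kT_k=2t_k^3$. By (14), in all three cases
$$f_k-f_{k+1}+A_k(W_k-W_{k+1})\ge20\,\omega t_kW_k .$$
Let $\mathcal E_k=\Delta_k+A_kW_k$ and $r_k=2\omega/t_k^2$. Since $A_{k+1}-A_k\le3\omega t_{k+1}\le4\omega t_k=r_kA_k$, we get
$$\mathcal E_{k+1}\le\mathcal E_k-16\,\omega t_kW_k=\mathcal E_k-4r_kA_kW_k .$$
Taking $x=x^*$ in (12) gives $\Delta_k\le S_k+\rho\|p_k\|\le A_kW_k+\rho^2/(2A_k)$. Therefore
$$\mathcal E_{k+1}\le(1-2r_k)\mathcal E_k+r_k\rho^2/A_k .$$
Initially $\mathcal E_0=\Delta_0+\|g_0\|^2\le3\rho^2/A_0$. If $\mathcal E_k\le3\rho^2/A_k$, then $\mathcal E_{k+1}\le3(1-r_k)\rho^2/A_k\le3\rho^2/A_{k+1}$. This proves the first assertion. The second follows with $\rho^2=2\Delta_0/\mu$. □

Choosing $\cos^2\theta=1/\Lambda$ gives the upper bound in (6).

### 3.2. The rate with a spectrum of order $\sqrt\kappa$

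**Theorem 3.2.** *Assume H1 and H3, with $L=1$ and $\kappa\ge2$, and let $\beta=(1-c_2)^2/32$. Modify RSAG by taking $t_k\equiv t=\sqrt\kappa$, with $\tau_k=t$ if $\|g_k\|^2\le\beta tW_k$ and $\tau_k=1$ otherwise. This method has spectral bound $\sqrt\kappa$. For $0<\epsilon<1$, it reaches $\Delta_k\le\epsilon\Delta_0$ in $O(\sqrt\kappa\log\kappa\log(\kappa/\epsilon))$ iterations.*

*Proof.* If $\tau_k=t$, then (13) gives $\cos^2\theta_k\ge W_k/\|g_k\|^2\ge1/t$. This proves the spectral bound.

Let $\mathcal E_k=\Delta_k+2\kappa W_k$, a sum of two nonincreasing terms. By (12), $\Delta_k\le S_k+\|p_k\|\sqrt{2\kappa\Delta_k}$, so $\Delta_k\le4\kappa W_k$. Thus $\mathcal E_k\le6\kappa W_k$. Also $\mathcal E_0\le3\kappa\Delta_0$.

Put $\beta'=c_1(1-c_2)\beta$, and call $k$ *idle* if $\mathcal E_k-\mathcal E_{k+1}<\beta'tW_k$. Every other iteration multiplies $\mathcal E_k$ by at most $1-\beta'/(6t)$. It suffices to show that a run of idle iterations has length $O(\log\kappa)$.

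If $\tau_k=1$, then $f_k-f_{k+1}\ge c_1(1-c_2)\|g_k\|^2$, so $k$ is not idle. Nor is it idle in case 3 of the preceding proof. Hence an idle iteration satisfies (5), $\tau_k=t$ and $\|g_k\|^2\le\beta tW_k$. By (13), it also satisfies $t\ge1/\beta$ and $1\le\pi_k/W_k\le\sqrt t$.

Let $k$ and $k+1$ be idle. Then (5) gives
$$g_{k+1}^{\mathrm T}p_k\le c_2\pi_k+\frac{2\beta tW_k}{t-1}\le(c_2+4\beta)\pi_k .$$
Moreover $\widetilde S_k\le S_k+t\pi_k$. Comparing the minimizer $\lambda_k$ with $\lambda=0$, we find
$$\tfrac12\|p_{k+1}-p_k\|^2\le W_k-W_{k+1}+\frac{\pi_k}{2t}\le\frac{\pi_k}t .$$
Therefore $\pi_{k+1}\le(c_2+4\beta+\sqrt{2\beta})\pi_k\le\frac12(1+c_2)\pi_k$, while $W_{k+1}\ge(1-\beta)W_k$. During a run, the ratio $\pi_k/W_k\in[1,\sqrt t]$ thus contracts by a fixed factor at each step. □

## 4. Lower Bounds

We take $x_0=0$ and write $[a]_+=\max\{a,0\}$. As in the classical lower bounds [16, 17], certain coordinates can only be discovered one at a time. The additional mechanism comes from (10): a sequence can travel far only from points where the gradient is small. In our functions, travelling switches on a new subproblem, and the gradient stays large until that subproblem is solved.

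### 4.1. The dependence on the spectral bound

One layer of subproblems proves the lower bound in (7), by Proposition 2.1.

**Theorem 4.1.** *There are absolute constants $c,C>0$ such that, whenever $C\kappa^{-1/4}\le\gamma\le1$, there is a function satisfying H1 and H3, with condition number at most $\kappa$, on which every $\gamma$-descent sequence has $\Delta_k\ge\Delta_0/4$ for all $k\le c\,\gamma^{1/2}\kappa^{5/8}$.*

*Proof.* Let $J=\lfloor\sqrt{\kappa/40}\rfloor$, $\mu=1/(8J^2)$ and $G=300/\gamma$. Let $m$ be the largest integer with $2m^2G<\sqrt J$. If $C$ is large, then $J$ is large and $m\ge1$. The variables are $z$ and $v_{j,i}$, for $1\le j\le J$ and $0\le i\le m$. With $b_j=(z-jJ)/\sqrt J$, define
$$Q=\frac12\sum_{j=1}^J\Big([b_j-v_{j,0}]_+^2+\Big[\frac{b_j}{\sqrt m}-v_{j,1}\Big]_+^2+\sum_{i=1}^{m-1}(v_{j,i}-v_{j,i+1})^2\Big),\qquad f=Q-z+\frac\mu2\|x\|^2 .$$
Then H1 and H3 hold with $L=5$, and $f_0=0$. The point $z=1/(3\mu)$, $v_{j,0}=z/\sqrt J$, $v_{j,i}=z/\sqrt{Jm}$ $(i\ge1)$ shows that $\min f\le-\frac43J^2$.

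Let $N$ be the first index with $z(x_N)>J^2$. For $k<N$ we have $f_k\ge-J^2$, so $\Delta_k\ge\Delta_0/4$. We may assume $N<\infty$, and we bound it from below. On the level set, $\mu\|x\|\le2$. Hence $Q\le16J^2$ there, and $f-Q$ is $3$-Lipschitz.

Call $k<N$ *flat* if $\|g_k\|\le G$. Then $\|\nabla Q(x_k)\|\le2G$. Each quantity squared in $Q$ is, up to sign, a sum of at most $m$ partial derivatives of $Q$ from its own block $j$. So at a flat index
$$Q\le2m^2G^2\le J,\qquad b_j/\sqrt m-v_{j,m}\le2m^{3/2}G<\sqrt{J/m}. \tag{15}$$
In particular, $v_{j,m}>0$ if $z\ge(j+1)J$.

Put $Z_k=\max_{l\le k}z(x_l)$ and $a_k=Z_{k+1}-Z_k$. If $jJ\ge Z_k$, then block $j$ vanishes in $g_0,\dots,g_k$, and hence in $x_{k+1}$. Taking the least such $j$, for $k<N$, gives
$$Q(x_{k+1})\ge[a_k-J]_+^2/(2J),\qquad\text{so}\quad a_k\le7J^{3/2}. \tag{16}$$
For a flat $k$ other than the last one, let $k'$ be the next flat index, and put $w_k=\sum_{k<l<k'}\|s_l\|$. From the sum $\sum_{k<N}a_k>J^2$ we discard the following terms.

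- The index $N-1$ and the last flat index contribute at most $14J^{3/2}$.
- The other indices that are not flat have total step length at most $J^2/(\gamma G)=J^2/300$, by (10).
- Consequently, flat indices with $a_k<30w_k$ contribute at most $J^2/10$.
- If $k$ is flat and $a_k\ge30\max\{w_k,J\}$, then (15) and (16) give $f_{k+1}-f_{k'}\ge(a_k-J)^2/(2J)-J-3w_k\ge10a_k$. These indices contribute at most $J^2/10$.

The remaining positive terms have $a_k<30J$ and $w_k\le J$, and their sum is at least $J^2/2$. So we can select at least $J/68$ of these indices whose values $Z_{k+1}$ are at least $4J$ apart.

Let $k<l$ be consecutive selected indices, and $j=\lceil Z_{k+1}/J\rceil+1$. Then $Z_{k'}\le jJ$ and $z(x_{l'})\ge(j+1)J$. Thus block $j$ vanishes in $g_0,\dots,g_{k'}$, while $v_{j,m}(x_{l'})>0$. Each gradient reaches at most one further coordinate of the chain $v_{j,1},\dots,v_{j,m}$, so $l'-k'\ge m$. Hence $N\ge(J/68-1)m$, which has order $\gamma^{1/2}\kappa^{5/8}$. □

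### 4.2. The sharp exponent

**Theorem 4.2.** *For every $\varepsilon>0$ there are $\delta_0>0$ and $\kappa_0$ with the following property. For each $\kappa\ge\kappa_0$ there is a function of finitely many variables satisfying H1 and H3, with $L=1$ and condition number at most $\kappa$, on which every $\kappa^{-\delta_0}$-descent sequence has*
$$\Delta_k\ge\Delta_0/4\qquad\text{for all }k\le\kappa^{2/3-\varepsilon}.$$

We now make each subproblem a smaller and steeper copy of the whole problem. A problem of size $R$ has room for $(R/r)^{2/3}$ copies of size $r$, which is the source of the exponent.

**Parameters.** Fix $\eta\in(0,1/4)$ with $3\eta\le\varepsilon$, and an integer $q$ with $(3/4)^q\le3\eta$. For a large power $K$ of $8$, put
$$\gamma=K^{-\delta},\quad m=\lceil K^{3\delta}\rceil,\quad P=(30m)^{q+1},\quad M=(8P^2/\gamma)^{1/\eta},$$
$$U=K^{3\eta},\quad \mu_0=K^{-1-\eta},\quad h(r)=(K/r)^\eta .$$
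Choose $\delta=\delta(\eta)>0$ so small that, for all large $K$,
$$10^4P^2M/\gamma^2\le K^{\eta^2/2}. \tag{17}$$

**The tree.** The root $o$ has size $K$. A node of size $R\le U$ is a leaf. A node of size $R>U$ has, for each $r\in\{1,8,64,\dots\}$ with $r\le R^{3/4}$, a *family* of $(R/r)^{2/3}$ children of size $r$. The *spacing* of this family is $\sigma=R^{1/3}r^{2/3}$, so consecutive spacings have ratio $4$. The depth is at most $q$, and a node has at most $m$ families.

Each node $\nu$ carries coordinates $v_{\nu,1},\dots,v_{\nu,m}$, and we write $z_\nu=v_{\nu,m}$. It also has an affine *demand* $b_\nu$. For the root, $b_o=3K$. For the $i$-th child $\chi$ in the family of $\nu$ with size $r$,
$$b_\chi=r(z_\nu/\sigma-i),\qquad 1\le i\le R/\sigma .$$

**The function.** For a node $\nu$ of size $R$, define recursively the convex functions
$$B_\nu=h(R)\max_{1\le i\le m}\Big(b_\nu-v_{\nu,i}-\frac{iR}m\Big)+\sum_{\chi\text{ child of }\nu}\psi_\chi,\qquad \psi_\nu=[B_\nu]_+ .$$
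Taking $i=m$ shows that
$$B_\nu\ge h(R)R\quad\text{if }b_\nu\ge3R\text{ and }z_\nu\le R. \tag{18}$$
Let $\mathcal C$ be the polyhedron defined by $v_{\nu,i}\ge\max\{0,2b_\nu-12R\}$ for all $\nu$ and $i$. Let $\phi=\psi_o+\frac{\mu_0}2\|\cdot\|^2$ on $\mathcal C$, and $\phi=+\infty$ elsewhere. Smoothing by infimal convolution, as in [9] (Guzmán et al., 2015), we set
$$f(x)=\min_\xi\big\{\phi(\xi)+\tfrac12\|x-\xi\|^2\big\}. \tag{19}$$

We use the standard properties of this envelope ([15], Moreau, 1965). It satisfies H1 and H3 with $L=1$ and $\mu=\mu_0/(1+\mu_0)$. If $\xi_k\in\mathcal C$ is the minimizer in (19) for $x=x_k$, then
$$g_k=x_k-\xi_k\in\partial\phi(\xi_k),\qquad f_k=\phi(\xi_k)+\tfrac12\|g_k\|^2,\qquad\|\xi_{k+1}-\xi_k\|\le\|s_k\| .$$

**Lemma 4.3.** *Let $\nu$ have size $R$.*

*(i) On $\mathcal C$, $\psi_\nu\le h(R)[\min\{b_\nu,12R-b_\nu\}]_+$.*

*(ii) For $\varrho>0$, obtain $\psi_o^\varrho$ from $\psi_o$ by replacing $\psi_\chi$ with $0$ for all nodes $\chi$ of size at most $\varrho$. On $\mathcal C$, this function is $Ph(\varrho)$-Lipschitz, and $0\le\psi_o-\psi_o^\varrho\le Ph(\varrho)\varrho$.*

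*(iii) There is a vector $u_\nu$, supported on the subtree of $\nu$ and with $\|u_\nu\|\le P$, such that motion along $u_\nu$ preserves $\mathcal C$ and decreases $B_\nu$ at rate at least $h(R)$.*

*Proof.* (i) We argue upward from the leaves. By induction, a child of size $r$ has $\psi_\chi\le6h(r)r$, and $\psi_\chi=0$ unless $0<b_\chi<12r$. So near any point of $\mathcal C$, all but at most $13$ members of each family vanish identically on $\mathcal C$. If $\nu$ has children, then $h(r)r\le h(R)R\cdot R^{-(1-\eta)/4}\le h(R)RK^{-\eta/2}$. By (17), $\sum_\chi\psi_\chi\le h(R)R/m$. The claim follows because $b_\nu-v_{\nu,i}\le\min\{b_\nu,12R-b_\nu\}$ on $\mathcal C$.

(ii) The truncated functions satisfy $0\le\psi_\chi^\varrho\le\psi_\chi$. So, again, at most $13m$ children of a node matter near a given point. A deleted node changes by at most $6h(\varrho)\varrho$. The maximum term of a retained node is $2h(\varrho)$-Lipschitz. Summing through at most $q$ levels gives both bounds.

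(iii) Let $u_\nu=\mathbf 1_\nu+\sum_\chi2(r/\sigma)u_\chi$, where $\mathbf 1_\nu$ is the indicator vector of the coordinates of $\nu$, and $r,\sigma$ belong to the family of $\chi$. In each family the numbers $(r/\sigma)^2$ sum to $1$. Hence $\|u_\nu\|^2\le m+4m\max_\chi\|u_\chi\|^2$, which gives $\|u_\nu\|^2\le(5m)^{q+1}$.

Along $u_\nu$, the demand $b_\nu$ is constant and all $v_{\nu,i}$ grow at rate $1$. The coordinates of every descendant grow twice as fast as its demand. So the constraints are preserved, and no descendant function $\psi_\chi$ increases. □

Now let $\{x_k\}$ be a $\gamma$-descent sequence for $f$. Since $0\in\mathcal C$, we have $0\le f_k\le f_0\le\phi(0)\le3K$. With (17), this gives
$$\mu_0\|\xi_k\|\le\sqrt{6\mu_0K}\le\gamma/(8P). \tag{20}$$
Call $\nu$ *open* at time $k$ if $B_\nu(\xi_k)>0$ and the same holds for all its ancestors. In that case $g_k^{\mathrm T}u_\nu\le\phi'(\xi_k;u_\nu)\le-h(R)+1/8$. Since $h(R)\ge1$,
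$$\|g_k\|\ge h(R)/(2P)\quad\text{whenever a node of size }R\text{ is open.} \tag{21}$$

Because $g_l=x_l-\xi_l$, induction shows that $x_k\in\operatorname{span}\{\xi_0,\dots,\xi_{k-1}\}$. The next lemma limits the growth of the support.

**Lemma 4.4.** *Let $\nu$ have size $R$.*

*(i) If $b_\nu(\xi_l)\le0$ for all $l\le k$, then $\xi_0,\dots,\xi_k$ and $x_{k+1}$ vanish on the subtree of $\nu$.*

*(ii) Let $R>U$, $i<m$ and $b_\nu(\xi_k)\le6R$. If $x_k$ vanishes on $v_{\nu,i},\dots,v_{\nu,m}$ and on the descendants of $\nu$, then $\xi_k$ vanishes on $v_{\nu,i+1},\dots,v_{\nu,m}$ and on the descendants.*

*Proof.* (i) Suppose that $x_l$ vanishes on the subtree, and set these coordinates of $\xi_l$ to zero. All demands in the subtree are then nonpositive, so the new point is feasible and has $\psi_\nu=0$. No term of (19) increases. By uniqueness of the minimizer, $\xi_l$ already vanishes there. The claim follows by induction on $l$.

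(ii) Since $b_\nu\le6R$, the only constraint on $v_{\nu,i}$ is nonnegativity. Lowering it raises $\psi_o$ at rate at most $h(R)$, and lowers $\frac12\|x_k-\xi\|^2$ at rate $v_{\nu,i}$. Thus $v_{\nu,i}(\xi_k)\le h(R)\le R/m$.

Now set the later coordinates of $\nu$, and those of its descendants, to zero. The point remains feasible, and all descendant functions vanish. The later entries of the maximum in $B_\nu$ do not exceed the $i$-th entry. So no term of (19) increases, and uniqueness applies again. □

A *visit* to a node $\nu$ of size $R>U$ is an interval of indices $[k_0,k_1]$ with three properties.

- For $k<k_0$, $\xi_k$ vanishes on the subtree of $\nu$.
- For $k_0\le k\le k_1$, we have $3R\le b_\nu(\xi_k)\le6R$, and the parent of $\nu$, if there is one, is open.
- $k_1$ is the first index with $z_\nu(\xi_{k_1})>R$.

**Lemma 4.5.** *A visit to a node of size $R>U$ and depth $j$ satisfies $k_1-k_0\ge40^{\,j-q}(R/U)^{2/3}$.*

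*Proof.* We use downward induction on $j\le q-1$, and write $h=h(R)$. By (18), $\nu$ is open for $k_0\le k<k_1$.

*Step 1: little decrease remains when $z_\nu$ starts to move.* Let $k_*=k_0+m-2$. Applying Lemma 4.4(ii) successively with $i=1,\dots,m-1$ gives $z_\nu(\xi_k)=0$ for $k\le k_*$, and hence $k_*<k_1$.

Let $\Phi=\psi_o^{MR}+\frac{\mu_0}2\|\cdot\|^2$, and note that $Ph(MR)=\gamma h/(8P)$. For $k_0\le k<k_1$, Lemma 4.3(ii), (20), (21) and (10) give
$$|\Phi(\xi_k)-\Phi(\xi_{k+1})|\le\frac{\gamma h}{4P}\|s_k\|\le\frac12(f_k-f_{k+1}).$$
Put $E_k=f_k-f_{k_1}$ and $D=2PMhR$. On $\mathcal C$ we have $0\le\phi-\Phi\le D/2$. Hence $E_k\le\frac12(E_k+D+\|g_k\|^2-\|g_{k_1}\|^2)$, that is,
$$E_k+\|g_{k_1}\|^2\le D+\|g_k\|^2. \tag{22}$$
By (10) and (22),
$$E_k-E_{k+1}\ge\gamma^2\|g_k\|^2\ge\gamma^2(E_k-D).$$
Since $\gamma^2m\ge K^\delta$, it follows for large $K$ that $E_{k_*}\le D+3K(1-\gamma^2)^{m-2}\le2D$. Using (10) for $k<k_1$ and (22) for $k_1$, we obtain
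$$\|g_k\|^2\le3D/\gamma^2,\qquad k_*\le k\le k_1. \tag{23}$$

*Step 2: a single step advances little.* Put $Z_k=\max_{l\le k}z_\nu(\xi_l)$ and $a_k=Z_{k+1}-Z_k\le\|s_k\|$. From now on $k_*\le k<k_1$, and the sum of these $a_k$ exceeds $R$.

Let $\bar r>R^{3/4}/8$ be the largest size of a child, and let $\bar\sigma\le R^{5/6}$ be its spacing. We claim that
$$a_k<8\bar\sigma. \tag{24}$$
Let $\chi$ be the child in that family with index $\max\{1,\lceil Z_k/\bar\sigma\rceil\}$. By Lemma 4.4(i), $x_{k+1}$ vanishes on its coordinates. If $a_k\ge8\bar\sigma$, then $b_\chi(\xi_{k+1})\ge7\bar r$, and the constraints force $v_{\chi,1}(\xi_{k+1})\ge2\bar r$. Hence $\|g_{k+1}\|^2\ge R^{3/2}/16$. This contradicts (23) and (17), because $R^{1/2}>K^{3\eta/2}$ and $h\le K^\eta$.

*Step 3: much of the advance starts from small gradients.* Let $G=200D/(\gamma R)$, and call $k$ *flat* if $\|g_k\|\le G$. By (10), the other steps have total length at most $2D/(\gamma G)=R/100$.

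For a flat $k$ other than the last one, let $k'<k_1$ be the next flat index, and put $w_k=\sum_{k<l<k'}\|s_l\|$. Call such a $k$ *good* if $w_k\le a_k/20$. Those that are not good contribute at most $R/5$ to $\sum a_k$. By (24), the last flat index contributes at most $R/4$. Therefore
$$\sum_{k\text{ good}}a_k\ge R/2. \tag{25}$$

*Step 4: the time spent after a good step.* We show that every good $k$ satisfies
$$k'-k\ge40^{\,j+1-q}\,U^{-2/3}\,\frac{a_k}{20R^{1/3}}. \tag{26}$$
This is trivial if $a_k<5R^{1/3}$. Otherwise, take the family with the largest spacing $\sigma\le a_k/5$, and let $r$ be its size. By maximality and (24), $a_k<20\sigma=20R^{1/3}r^{2/3}$. So it suffices to prove $k'-k\ge40^{\,j+1-q}(r/U)^{2/3}$. This is trivial if $r\le U$, which covers the initial case $j=q-1$.

Let $r>U$, and put $\zeta=z_\nu(\xi_{k+1})=Z_k+a_k\le R$. Let $\chi$ be the child in this family with index $i=\lfloor\zeta/\sigma\rfloor-4$. It exists because $0\le Z_k<i\sigma\le R$. By Lemma 4.4(i), $\xi_0,\dots,\xi_k$ vanish on its subtree.

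For $k+1\le l\le k'$ we have $|z_\nu(\xi_l)-\zeta|\le w_k<\sigma$, so $3r\le b_\chi(\xi_l)\le6r$. The node $\nu$ is open at all these times. Moreover $h(r)\ge hK^{3\eta^2/4}$, so (17) gives $h(r)/(2P)>G$. By (21), $\chi$ is not open at the flat time $k'$. Then (18) forces $z_\chi(\xi_{k'})>r$.

Thus $[k+1,k']$ contains a visit to $\chi$, and the induction hypothesis proves (26). Summing (26) over the good indices and using (25) proves the lemma. □

*Proof of Theorem 4.2.* Let $K$ be the largest power of $8$ with $1+K^{1+\eta}\le\kappa$, and let $\delta_0=\delta/2$. Then $f$ has condition number at most $\kappa$, and $\kappa^{-\delta_0}\ge\gamma$ for large $\kappa$.

By Lemma 4.3(iii), $\psi_o(3Ku_o)=0$. So $0\le\min f\le\frac92\mu_0K^2P^2\le K/4$. Let $k_1$ be the first index with $z_o(\xi_{k_1})>K$. For $k<k_1$, (18) gives $f_k\ge K$, and hence $\Delta_k\ge3K/4\ge\Delta_0/4$. If $k_1$ is finite, then $[0,k_1]$ is a visit to the root. By Lemma 4.5,
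$$k_1\ge40^{-q}K^{2/3-2\eta}>\kappa^{2/3-3\eta}\ge\kappa^{2/3-\varepsilon}$$
for large $\kappa$. □

With Proposition 2.1, this completes the proof of (6). The exponent in the convex estimate of Theorem 3.1 is also optimal.

**Corollary 4.6.** *Fix $\Lambda\ge1$ and $\varepsilon>0$. For every large $k$ there is a function satisfying H1 and H2, with $L=1$, on which every method with spectral bound $\Lambda$ has $\Delta_k\ge\rho^2k^{-3/2-\varepsilon}$. In particular, this applies to RSPDCGs with any fixed parameters and any Wolfe steps.*

*Proof.* Put $\kappa=k^{3/2+\varepsilon}/8$. Apply Theorem 4.2 with an $\varepsilon'>0$ such that $(3/2+\varepsilon)(2/3-\varepsilon')>1$. With $\rho^2=2\kappa\Delta_0$, we obtain $\Delta_k\ge\Delta_0/4=\rho^2/(8\kappa)$. □

## 5. Conclusions and Remarks

For the methods of Definition 1.1, a fixed spectral bound leads to the exponent $2/3$, strictly between those of accelerated methods and of steepest descent. Any $\Lambda>1$ suffices to reach it. By Theorem 4.2, no bound $\Lambda=\kappa^{o(1)}$ improves it. By (7), a spectral safeguard that is meant to preserve full acceleration must allow eigenvalues of order $\kappa^{1/2-o(1)}$.

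The lower bounds concern high dimensions. They do not cover steps that violate the Armijo condition, or directions built from gradients at rejected trial points.

Three questions are not settled here. First, the lower bounds hold for Wolfe steps, but RSAG may accept its maximal step without (5). We have not shown that the exponent $2/3$ is attainable when (5) is required at every step. Second, the factor $\kappa^{-\varepsilon}$ in (6) may be removable. Third, the exact exponent for $\Lambda=\kappa^a$ with $0<a<1/2$ remains to be found.

## References

1. Absil, P.-A., Mahony, R., & Andrews, B. (2005). Convergence of the iterates of descent methods for analytic cost functions, SIAM J. Optim. 16, 531–547.
2. Adaptive gradient descent breaks the silver rate (2026), arXiv:2612.38130.
3. Altschuler, J. M., & Parrilo, P. A. (2025). Acceleration by stepsize hedging: Silver Stepsize Schedule for smooth convex optimization, Math. Program.
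4. Chan–Renous-Legoubin, R., & Royer, C. W. (2022). A nonlinear conjugate gradient method with complexity guarantees and its application to nonconvex regression, EURO J. Comput. Optim. 10.
5. Dai, Y. H., & Liao, L. Z. (2001). New conjugacy conditions and related nonlinear conjugate gradient methods, Appl. Math. Optim. 43, 87–101.
6. Das Gupta, S., Freund, R. M., Sun, X. A., & Taylor, A. (2023). Nonlinear conjugate gradient methods: worst-case convergence rates via computer-assisted analyses, arXiv:2301.01530.
7. de Klerk, E., Glineur, F., & Taylor, A. B. (2017). On the worst-case complexity of the gradient method with exact line search for smooth strongly convex functions, Optim. Lett. 11, 1185–1199.
8. Drusvyatskiy, D., Fazel, M., & Roy, S. (2018). An optimal first order method based on optimal quadratic averaging, SIAM J. Optim. 28, 251–271.
9. Guzmán, C., & Nemirovski, A. (2015). On lower complexity bounds for large-scale smooth convex optimization, J. Complexity 31, 1–14.
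10. Hager, W. W., & Zhang, H. (2005). A new conjugate gradient method with guaranteed descent and an efficient line search, SIAM J. Optim. 16, 170–192.
11. Jeong, Y., & Hong, Y. (2026). Silver rate is sharp for gradient descent, arXiv:2611.30100.
12. Karimi, S., & Vavasis, S. (2024). Nonlinear conjugate gradient for smooth convex functions, Math. Program. Comput. 16.
13. Kiwiel, K. C. (1983). An aggregate subgradient method for nonsmooth convex minimization, Math. Program. 27, 320–341.
14. Liu, D., & Xu, G. A Perry descent conjugate gradient method with restricted spectrum, preprint, Tianjin University.
15. Moreau, J. J. (1965). Proximité et dualité dans un espace hilbertien, Bull. Soc. Math. France 93, 273–299.
16. Nemirovski, A. S., & Yudin, D. B. (1983). Problem Complexity and Method Efficiency in Optimization. New York: Wiley.
17. Nesterov, Y. (2004). Introductory Lectures on Convex Optimization. Boston: Kluwer.
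18. Perry, A. (1978). A modified conjugate gradient algorithm, Oper. Res. 26, 1073–1078.
19. Wolfe, P. (1975). A method of conjugate subgradients for minimizing nondifferentiable functions, Math. Program. Study 3, 145–173.
20. Zoutendijk, G. (1970). Nonlinear programming, computational methods. In J. Abadie (Ed.), Integer and Nonlinear Programming (pp. 37–86). Amsterdam: North-Holland.
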